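# Equivalence Queries, Yes/No Questions, and DNF Formulas

Claude

*Autonomous unpublished manuscript*

## Abstract

Angluin [2] proved that no polynomial time algorithm identifies monotone DNF formulas from equivalence queries with DNF hypotheses. We show that such queries are of almost no use even as a supplement to other information. Allow a learner $B$ equivalence queries, each a DNF formula of at most $B$ terms, with counterexamples chosen by an adversary. Also allow it arbitrary yes/no questions about the target, such as membership queries. For $n\le t\le n^{O(1)}$ and $B=n^{o(\log n)}$, it needs $(1-o(1))tn$ questions to identify monotone $t$-term formulas over $n$ variables. This is optimal, including the leading constant.

For the same $t$, a constant $c>0$, and all $t\le B\le 2^{c\sqrt{n\log n}}$, we determine the number of questions needed to within a constant factor. The lower bounds are unconditional and hold for randomized learners. The matching algorithm for large $B$ uses general questions and is not computationally efficient.

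## 1 The Idea

The adversary of [2] answers each equivalence query with a counterexample that eliminates only a tiny fraction $\delta$ of the targets. A yes/no question can eliminate half of them, so this argument tolerates about $\log(1/\delta)$ questions. That is at most $n$, because some target agrees with the majority on every assignment where the minority has weight below $2^{-n}$. We want to tolerate nearly $tn$ questions, almost enough to write down the target.

Our adversary ignores the questions. For each term of the target it keeps a family of candidates, and it uses these families to propose an assignment that is likely to be a counterexample. If the assignment is not a counterexample, we say the adversary *misses*. It then shrinks the families and tries again.

Every miss makes substantial progress, so there are few misses before the families become very small. Up to that point, the whole run can be reconstructed from the list of misses and the answers to the questions. Counting these records shows that the learner rarely succeeds.

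## 2 Definitions

### 2.1 Formulas

A *term* is a conjunction of literals, and a *DNF formula* is a disjunction of terms. A formula is *monotone* if it has no negated variables. It *accepts* the assignments that satisfy it and *rejects* the others. All formulas are over $n$ variables. We write $[m]$ for $\{1,\ldots,m\}$, and $\log$ is to base 2.

### 2.2 Learning algorithms, queries, and questions

An *equivalence query* presents a DNF formula $\phi$, not necessarily monotone. The *teacher* replies *yes* if $\phi$ is equivalent to the target. Otherwise it supplies a *counterexample*, an assignment on which the two differ. Its choice may depend on the target and on the earlier queries.

A *question* is any yes/no question about the target function, and is answered truthfully. A *membership query*, which asks for the value of the target on one assignment, is a special case.

A *$(B,q)$-algorithm* for a class of targets makes at most $B$ equivalence queries, each with at most $B$ terms, and asks at most $q$ questions, in every run on a target from the class. It may interleave queries and questions, toss coins, and compute without limit. It *succeeds* if it outputs a description, in any form, of the target function.

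A class is *$h$-hard for budget $B$* if there are a distribution on the class and a teacher such that, for every $q$, every $(B,q)$-algorithm succeeds with probability at most $2^{q-h}$. Success with probability $1/2$ then requires at least $h-1$ questions.

In [2] the learner is also told the size of the target. This makes no difference here, since literals may be repeated to give all our targets the same size.

## 3 The Main Results

**Theorem 1** *For every $\epsilon>0$ there is a $c>0$ such that the following hold for all sufficiently large $n$.*

*(a) If $\log^2 n\le t\le B\le n^{c\log\min(t,n)}$, then the monotone DNF formulas with at most $t$ terms are $(1-\epsilon)tn$-hard for budget $B$.*

*(b) If $M\le n^c$ and $n\le B\le n^{cM}$, then the monotone DNF formulas with at most $n$ terms, each of at most $M$ literals, are $((1-\epsilon)nM\log n)$-hard for budget $B$.*

The theorem of [2], including its refinement to short terms, follows by taking $q=0$ and $B$ polynomial.

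Both leading constants are optimal. The algorithm of [1] uses at most $t+1$ equivalence queries. It reduces each counterexample to a new term with at most $n$ membership queries, for a total of $tn$. When terms have at most $M$ literals, binary search performs this reduction with $(M+1)\lceil\log(n+1)\rceil$ membership queries.

A polynomial running time is eventually below the bound on $B$ in part (a), so we have the following.

**Corollary 2** *Let $\log^2 n\le t\le n^{O(1)}$. Suppose a polynomial time algorithm identifies monotone DNF formulas with probability at least $1/2$, using membership queries and equivalence queries with DNF hypotheses. Then in the worst case it makes at least $(1-o(1))tn$ membership queries on targets with at most $t$ terms.*

For larger budgets, equivalence queries do save questions. The saving is measured by

$$\rho=\min\left\{1,\ \frac{\log n}{\log B}\cdot\log\frac{n\log n}{\log^2 B}\right\}.$$

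**Theorem 3** *There is a constant $c>0$ such that the following hold for all sufficiently large $n$ and all $n\le t\le B\le 2^{c\sqrt{n\log n}}$.*

*(a) The monotone DNF formulas with at most $t$ terms are $c\rho tn$-hard for budget $B$.*

*(b) If $t\le n^\alpha$ for a constant $\alpha$, then a deterministic $(B,O(\rho tn))$-algorithm identifies every DNF formula with at most $t$ terms, against every teacher. The implied constant depends only on $\alpha$.*

For example, if $n\le t\le n^{O(1)}$ and $\log^2 n\le\log B\le n^{0.49}$, then $\Theta(tn\log^2 n/\log B)$ questions are necessary and sufficient.

## 4 The Proof of the Lower Bounds

All three lower bounds use the same teacher, with different parameters.

### 4.1 The targets

A target has $t'=gk$ terms, called *rows*, arranged in $g$ groups of $k$. There are three kinds of variables.

1. There are *main* variables $x_1,\ldots,x_m$.
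2. There are *tags* $y_1,\ldots,y_k$.
3. There are *address* variables, with subsets $A_1,\ldots,A_g$ none of which contains another.

For the $A_j$ we use either $g$ singletons or *binary addresses*. A binary address takes one variable from each of $\lceil\log g\rceil$ pairs.

Fix a distribution $\mu$ on subsets of $[m]$, and draw a set $T_r$ from $\mu$ independently for each row $r$. If $r$ is row $i$ of group $j$, its term is the conjunction of the variables in $A_j$, the tag $y_i$, and the $x_v$ with $v\in T_r$.

Let $I$ be a set of rows of group $j$, and let $Z\subseteq[m]$. The assignment $a[j,I,Z]$ gives the value 1 to exactly the address variables in $A_j$, the tags of the rows in $I$, and the $x_v$ with $v\notin Z$. Thus

$$\text{the target accepts }a[j,I,Z]\iff T_r\cap Z=\emptyset\text{ for some }r\in I.\tag{1}$$

Taking $I$ and $Z$ to be singletons shows that different choices of the $T_r$ give different functions.

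### 4.2 A key fact

Fix numbers $D>0$, $\sigma>0$ and $0<\epsilon<1/2$, and put

$$\ell=(12/\epsilon)\log B.$$

A family $\mathcal T$ of subsets of $[m]$ is *open* if $\mu(\mathcal T)\ge2^{-D}$. Let $U(\mathcal T)$ be the union of its members. A set $F\subseteq[m]$ *cuts* $\mathcal T$ if

$$|F\cap U(\mathcal T)|\ge \ell m/D\qquad\text{or}\qquad\{T\in\mathcal T:T\cap F=\emptyset\}\text{ is not open.}$$

We call the parameters *admissible* if they satisfy three conditions.

**(A1)** $B\ge\max(2,t')$, $\ell\le D$, and $\ell\le\epsilon k\sigma$.

**(A2)** No single set has $\mu$-probability greater than $2^{-D}$.

**(A3)** There is a distribution $\nu$ on subsets of $[m]$ with the following property. Let $\mathcal T$ be any open family, and let $\mathcal F$ be any collection of at most $B$ sets, none of which cuts $\mathcal T$. Draw $Z$ from $\nu$, and independently draw $T$ from $\mu$ conditioned on $\mathcal T$. Then with probability at least $\sigma$, the set $Z$ is disjoint from $T$ and is contained in no member of $\mathcal F$.

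We assume admissibility through Section 4.4, and verify it afterwards.

The teacher keeps a family $\mathcal T_r$ containing $T_r$ for each row $r$. Initially $\mathcal T_r$ is the support of $\mu$. A row is open if its family is open. Define

$$\Delta=\sum_r\log\frac1{\mu(\mathcal T_r)},\qquad \Delta_*=(1-\epsilon)t'D.$$

Let $\pi_r(Z)$ be the probability that $T\cap Z=\emptyset$ when $T$ is drawn from $\mu$ conditioned on $\mathcal T_r$. For a term $\tau$, let $F(\tau)$ be the set of $v\in[m]$ such that $x_v$ does not occur positively in $\tau$.

**Lemma 4** *Suppose $\Delta<\Delta_*$, and let $\phi$ be a DNF formula with at most $B$ terms. Then there are a group $j$, a set $I$ of open rows of that group, and a set $Z\subseteq[m]$ such that*

*(i) $\sum_{r\in I}\pi_r(Z)\ge\ell$, and*

*(ii) if $\tau$ is a term of $\phi$ and $Z\subseteq F(\tau)$, then $F(\tau)$ cuts $\mathcal T_r$ for every $r\in I$.*

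*Proof.* A row that is not open contributes more than $D$ to $\Delta$. Hence more than $\epsilon t'$ rows are open, and some group $j$ has more than $\epsilon k$ open rows.

For each open row $r$ of this group, let $\mathcal F_r$ consist of the sets $F(\tau)$, for terms $\tau$ of $\phi$, that do not cut $\mathcal T_r$. Let $I(Z)$ be the set of these rows $r$ for which no member of $\mathcal F_r$ contains $Z$. For every $Z$, condition (ii) holds with $I=I(Z)$.

Applying (A3) to each row and adding,

$$\mathbf E_{Z\sim\nu}\sum_{r\in I(Z)}\pi_r(Z)\ \ge\ \epsilon k\sigma\ \ge\ \ell.$$

So some $Z$ satisfies (i) as well. Q.E.D.

### 4.3 How to answer queries

Given an equivalence query $\phi$, the teacher makes an *attempt*. It takes the first triple $(j,I,Z)$, in some fixed order, that satisfies Lemma 4. There are two cases.

1. *The formula $\phi$ rejects $a[j,I,Z]$.* If the target accepts this assignment, the teacher returns it.

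   Otherwise there is a *miss of the first kind*. By (1), $T_r$ meets $Z$ for every $r\in I$. For each $r\in I$, the teacher deletes from $\mathcal T_r$ all sets disjoint from $Z$.

2. *The formula $\phi$ accepts $a[j,I,Z]$.* Let $\tau$ be its first term that does so. Then $Z\subseteq F(\tau)$. The term $\tau$ also accepts $a[j,I,F(\tau)]$, since only variables with no positive occurrence in $\tau$ have been changed from 1 to 0. If the target rejects $a[j,I,F(\tau)]$, the teacher returns it.

   Otherwise there is a *miss of the second kind*. By (1), some $r\in I$ has $T_r\cap F(\tau)=\emptyset$. The teacher takes the first such $r$, and deletes from $\mathcal T_r$ all sets that meet $F(\tau)$.

After a miss, if $\Delta<\Delta_*$, the teacher makes another attempt on the same query. If $\Delta\ge\Delta_*$, it *resigns*, and answers this and all later queries by any fixed correct rule.

Every assignment returned is a true counterexample, and $T_r$ is never deleted from $\mathcal T_r$.

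### 4.4 How many targets can be identified?

**Lemma 5** *There are at most $R=4t'D/\ell$ misses in any run.*

*Proof.* A miss of the first kind increases $\Delta$ by

$$\sum_{r\in I}\log\frac1{1-\pi_r(Z)}\ \ge\ \sum_{r\in I}\pi_r(Z)\ \ge\ \ell.$$

Since $\Delta$ never decreases and is less than $t'D$ before each attempt, there are at most $t'D/\ell+1$ such misses.

Consider a miss of the second kind at row $r$. The row was open, and $F(\tau)$ cuts $\mathcal T_r$ by Lemma 4(ii). So either $U(\mathcal T_r)$ loses at least $\ell m/D$ elements, or the row ceases to be open. This happens at most $D/\ell+1$ times for each row.

The total is at most $2t'D/\ell+t'+1$, which is at most $R$ because $\ell\le D$. Q.E.D.

**Lemma 6** *With admissible parameters, the targets of Section 4.1 are $(1-2\epsilon)t'D$-hard for budget $B$.*

*Proof.* By fixing the coin tosses, it suffices to consider a deterministic $(B,q)$-algorithm. Follow a run until the algorithm halts or the teacher resigns, whichever comes first. The *record* of the run has two parts.

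- The answers to the questions asked so far, padded with zeros to $q$ bits.
- The list of misses, in order. Each entry gives the number of the equivalence query, the kind of miss, and, for the second kind, the row.

An entry has at most $B(t'+1)$ possible values, and $B(t'+1)+1\le B^3$. By Lemma 5, the number of records is at most

$$2^qB^{3R}=2^{q+\epsilon t'D}.$$

The record determines this part of the run. Indeed, the assignment tried in an attempt depends only on the query and the current families. The attempt is a miss exactly when the next unused entry bears the number of the current query. In that case the entry determines how the families change. Otherwise the assignment tried is the teacher's reply.

Now fix a record. If its run ends with resignation, every target with this record lies in the product of the final families $\mathcal T_r$. This product has probability $2^{-\Delta}\le2^{-\Delta_*}$. If instead the algorithm halts first, the record determines its output. The output is correct for at most one target, which by (A2) has probability at most $2^{-t'D}\le2^{-\Delta_*}$.

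Summing over records, the probability of success is at most

$$2^{q+\epsilon t'D-\Delta_*}=2^{q-(1-2\epsilon)t'D}.$$

Q.E.D.

### 4.5 A lemma for long terms

Consider a sequence of $w$ independent uniform elements of $[m]$. Call it *fresh* for $\mathcal T$ if at least $w/2$ of its entries lie in $U(\mathcal T)$.

**Lemma 7** *Suppose that for every open family $\mathcal T$, with $T$ drawn from $\mu$ conditioned on $\mathcal T$, the sequence is fresh and avoids $T$ with probability at least $2\sigma$. Suppose also that*

$$B(4\ell/D)^{w/2}\le\sigma.\tag{2}$$

*Then $\ell\le D$, and (A3) holds.*

*Proof.* Since $\sigma\le1/2$, inequality (2) gives $\ell\le D$. Let $Z$ be the set of entries of the sequence, and let $F$ be a set that does not cut $\mathcal T$. If the sequence is fresh and $Z\subseteq F$, then at least $w/2$ entries lie in $F\cap U(\mathcal T)$, which has fewer than $\ell m/D$ elements. This has probability at most $2^w(\ell/D)^{w/2}$.

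By (2), the sum of these probabilities over at most $B$ sets $F$ is at most $\sigma$. Subtracting from $2\sigma$ gives (A3). Q.E.D.

### 4.6 Proof of Theorem 1

Assume $\epsilon<1/4$. We prove each part with $1-6\epsilon$ in place of $1-\epsilon$, which suffices, and then take the smaller of the two values of $c$. Throughout, $n$ is sufficiently large in terms of $\epsilon$.

**Part (a).** Choose $0<\eta<1/2$ with binary entropy at most $\epsilon/2$, and let $c=1/(64\log(1/\eta))$. Put

$$u=\min(t,n),\qquad k=\lfloor\epsilon u\rfloor,\qquad g=\lfloor t/k\rfloor.$$

Then $(1-\epsilon)t\le t'\le t\le B$. Binary addresses use $O(\log^2n)$ variables, leaving $m\ge(1-2\epsilon)n$ main variables. Let $\mu$ be uniform on all subsets of $[m]$, and let $D=(1-\epsilon)m$. Condition (A2) is immediate.

An open family $\mathcal T$ has at least $2^{\epsilon m}$ members. A member $T$ is determined by the set $U(\mathcal T)\setminus T$, and at most $2^{\epsilon m/2}$ subsets of $[m]$ have size at most $\eta m$. So at least half the members satisfy $|U(\mathcal T)\setminus T|>\eta m$. For such a member, all $w$ entries of the sequence lie in $U(\mathcal T)\setminus T$ with probability at least $\eta^w$. The first hypothesis of Lemma 7 therefore holds with $\sigma=\eta^w/4$.

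Take

$$w=\left\lfloor\frac{\log u}{4\log(1/\eta)}\right\rfloor,$$

so that $\sigma\ge u^{-1/4}/4$. Since $u\ge\log^2n$ is large, $w\ge8c\log u$ and $w\ge8$. In particular $B\le n^{w/8}$. Also $\ell=O(\log^2n)$, so $4\ell/D\le n^{-1/2}$. Hence

$$B(4\ell/D)^{w/2}\le n^{-w/8}\le1/n\le\sigma,$$

and Lemma 7 applies. Finally, $\log n\le\sqrt u$ gives

$$\ell\le(12/\epsilon)\sqrt u\log u\le\epsilon^2u^{3/4}/8\le\epsilon k\sigma.$$

The parameters are admissible, and $(1-2\epsilon)t'D\ge(1-6\epsilon)tn$. Lemma 6 completes this part.

**Part (b).** Let $c=\epsilon/50$ and $g=k=\lfloor\sqrt n\rfloor$. Use singleton addresses, so that $m=n-2k$ and $(1-\epsilon)n\le t'\le n\le B$. Put $M'=M-2$. The hypothesis $n\le n^{cM}$ gives $M\ge1/c$, so $M'\ge(1-\epsilon)M$.

Let $\mu$ be uniform on the $M'$-element subsets of $[m]$. Each row then has $M$ literals. Put $D=(1-\epsilon)M'\log m$ and $\sigma=1/4$. We have

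$$\ell\le0.24\,M\log n\le(1-\epsilon)^3M\log n\le D.$$

Also $\ell\le n^c\log n\le\epsilon k\sigma$, so (A1) holds.

A set drawn from $\mu$ lies inside a given $b$-element set with probability at most $(b/m)^{M'}$. This is less than $2^{-D}$ when $b<m^\epsilon$. Taking $b=M'$ proves (A2). The same bound shows that a set $F$ which fails to cut a family must omit at least $m^\epsilon$ elements of $[m]$.

Let $Z$ contain each element of $[m]$ independently with probability $1/(2M)$. It avoids any given $M'$-element set with probability at least $1/2$. The probability that it lies inside one of $B$ sets, each omitting at least $m^\epsilon$ elements, is at most

$$B\exp\left(-\frac{m^\epsilon}{2M}\right)\le\exp\left(n^c\ln n-\frac{n^{\epsilon-c}}4\right)\le\frac14.$$

This proves (A3). Since $(1-2\epsilon)t'D\ge(1-6\epsilon)nM\log n$, Lemma 6 finishes the proof. Q.E.D.

### 4.7 Proof of Theorem 3(a)

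Take $c=2^{-20}$, and write

$$\lambda=\log B,\qquad\Lambda=\log\frac{n\log n}{\lambda^2}.$$

Then $\rho=\min\{1,\Lambda\log n/\lambda\}$. The bounds on $B$ give $40\le\Lambda\le\log n\le\lambda$.

Let $\epsilon=1/4$, $k=\lfloor n/4\rfloor$ and $g=\lfloor t/k\rfloor$, with binary addresses. Then $3t/4\le t'\le t\le B$, $m\ge n/2$, and $\ell=48\lambda$. Let $\mu$ include each element independently with probability $p=\rho/200$, and put $D=pm/8$. Note that $pm\ge\sqrt n/400$. Every set has probability at most $(1-p)^m\le2^{-D}$, which is (A2).

Let $\mathcal T$ be open, and let $K=[m]\setminus U(\mathcal T)$. Every member of $\mathcal T$ avoids $K$, so

$$2^{-D}\le\mu(\mathcal T)\le(1-p)^{|K|}\le2^{-p|K|}.$$

Thus $|K|\le m/8$. By the Chernoff bound, the sets with more than $2pm$ elements have total probability at most $e^{-pm/3}\le2^{-D}/2$. Conditioned on $\mathcal T$, we therefore have $|T|\le2pm$ with probability at least $1/2$.

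The sequence of Section 4.5 avoids such a $T$ with probability at least $(1-2p)^w\ge2^{-4pw}$. Given that it does, each entry lies in $K$ with probability at most $1/4$. By Markov's inequality it is then fresh with probability at least $1/2$. So the first hypothesis of Lemma 7 holds with $\sigma=2^{-4pw}/8$.

Take $w=\lceil8\lambda/\Lambda\rceil\le9\lambda/\Lambda$. Then $4pw\le(\log n)/4$, and $\sigma\ge n^{-1/4}/8$. Consequently $\epsilon k\sigma=\Omega(n^{3/4})$, which exceeds $\ell$.

It remains to check (2). We claim that

$$\frac{4\ell}D\le\frac{2^{20}\lambda}{\rho n}\le2^{-\Lambda/2}.$$

The first inequality follows from $m\ge n/2$. If $\rho=1$, then $\lambda\le\log^2n$, and the middle expression is at most $n^{-1/2}\le2^{-\Lambda/2}$. If $\rho<1$, it equals $2^{20-\Lambda}/\Lambda$, and the claim follows from $\Lambda\ge40$. Hence

$$B(4\ell/D)^{w/2}\le2^{\lambda-\Lambda w/4}\le2^{-\lambda}\le1/n\le\sigma.$$

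The parameters are admissible, and $(1-2\epsilon)t'D\ge3\rho tn/25600\ge c\rho tn$. Apply Lemma 6. Q.E.D.

## 5 The Matching Algorithm

The targets in Section 4.7 have terms that are sparse among the variables that might occur in them. We show that sparseness is the only obstacle to making progress with equivalence queries. When it occurs, a few questions rule out many literals.

### 5.1 Parameters

For each possible target function, fix a representation as a tuple $(T_1,\ldots,T_t)$ of sets of literals, allowing repeated or contradictory terms. Questions about this tuple are questions about the target. In particular, $2tn$ questions always suffice.

Keep $\lambda$ and $\Lambda$ as in Section 4.7. Implied constants may depend on $\alpha$. If $B<t^{10}$, then $\rho=\Omega(1)$ and there is nothing more to prove. Assume $B\ge t^{10}$, and set

$$d=\left\lfloor\frac\lambda{8\log t}\right\rfloor,\qquad\delta=2^{-\lambda/2},\qquad z=\frac{d\lambda}8,\qquad\theta=\frac{\ln(4n/z)}d.$$

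We have $d\ge\lambda/(16\log t)$ and $\lambda^2/(128\log t)\le z\le n$. Therefore

$$\theta=O(\Lambda\log n/\lambda)\qquad\text{and}\qquad\theta z\ge\lambda/8.$$

If $\theta>1/8$, then again $\rho=\Omega(1)$. So assume $\theta\le1/8$, in which case $\theta=O(\rho)$.

The algorithm keeps a set of literals $U_r\supseteq T_r$ for each $r$, initially the set of all $2n$ literals. A *candidate* is any tuple $(S_1,\ldots,S_t)$ with $S_r\subseteq U_r$ for all $r$, regarded as a DNF formula. A pair $(r,W)$ is *sparse* for this candidate if

$$W\subseteq U_r,\qquad|W|\ge z,\qquad|S_r\cap W|\le\theta|W|.$$

### 5.2 How to choose a query

**Lemma 8** *Let $\mathcal V$ be a nonempty set of candidates, and suppose every pair is sparse for less than a fraction $\delta$ of $\mathcal V$. Then some DNF formula with at most $B$ terms accepts every assignment accepted by at least half of $\mathcal V$, and rejects every assignment accepted by less than a fraction $\delta$ of $\mathcal V$.*

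*Proof.* Call an assignment *rare* if less than a fraction $\delta$ of $\mathcal V$ accepts it. Call a term *safe* if it accepts no rare assignment. Consider the following experiment. Choose $r\in[t]$ uniformly, draw $2d$ independent uniform members of $\mathcal V$, and form the conjunction of their $r$-th terms.

Fix an assignment $a$ accepted by at least half of $\mathcal V$. For some $r$, the $r$-th term of a random member accepts $a$ with probability at least $1/(2t)$. Condition on choosing this $r$ and on all $2d$ terms accepting $a$. This event has probability at least $t^{-1}(2t)^{-2d}$. The terms remain independent. Any property that a term had with probability less than $\delta$ now has probability less than $2t\delta\le2^{-\lambda/4}$.

Let $W_i$ be the set of literals of $U_r$ that occur in none of the first $i$ terms. If $|W_i|\ge z$, then by the hypothesis on $(r,W_i)$, the next term contains more than $\theta|W_i|$ of these literals, except with probability $2^{-\lambda/4}$. Since $2n(1-\theta)^d\le z/2$, we have $|W_d|<z$ except with probability $d2^{-\lambda/4}\le1/4$.

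Fix the first $d$ terms, with $|W_d|<z$. An assignment accepted by all of them satisfies every literal of $U_r\setminus W_d$. Whether a term contained in $U_r$ accepts it depends only on which literals of $W_d$ it satisfies. The rare assignments accepted by the first $d$ terms thus fall into at most $2^z$ classes. Each class is accepted by all of the last $d$ terms with probability at most $2^{-d\lambda/4}=2^{-2z}$. So the conjunction is safe except with probability $2^{-z}\le1/4$.

Removing the conditioning, the experiment yields a safe term accepting $a$ with probability at least $(2t)^{-2d-1}$. Repeat it $n(2t)^{2d+1}$ times, and take the disjunction of the safe terms obtained. This formula rejects every rare assignment, and it rejects $a$ with probability at most $e^{-n}<2^{-n}$. Some outcome therefore works for all such $a$ at once. The number of terms is at most

$$n(2t)^{2d+1}\le2t^2\cdot t^{4d}\le2t^2\cdot2^{\lambda/2}\le B.$$

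Q.E.D.

### 5.3 Proof of Theorem 3(b)

The algorithm works in phases. A phase starts with an empty list and with $\mathcal V$ equal to the set of all candidates. While $\mathcal V$ is nonempty, it takes one of the following steps.

1. If some pair is sparse for at least a fraction $\delta$ of $\mathcal V$, it appends that pair to the list, and deletes those candidates from $\mathcal V$. It asks nothing.

2. Otherwise it makes an equivalence query with the formula of Lemma 8. If the reply is *yes*, it outputs the formula and halts. If not, it deletes the candidates inconsistent with the counterexample.

Either step deletes at least a fraction $\delta$ of $\mathcal V$. Initially $|\mathcal V|\le2^{2tn}$, so a phase has at most $\lceil2tn/\delta\rceil\le B$ steps.

Suppose $\mathcal V$ becomes empty. The target's tuple cannot have been deleted by a counterexample, so some pair on the list is sparse for it. The algorithm finds the first such pair $(r,W)$ with $\lceil\lambda\rceil$ questions.

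Let $b=\lceil\theta|W|\rceil$. Since $\theta|W|\ge\lambda/8\ge1$, we have $2b\le4\theta|W|\le|W|/2$. The algorithm splits $W$ into $2b$ blocks of nearly equal size, each with at least $|W|/(4b)$ literals, and asks which blocks meet $T_r$. At least $b$ blocks do not. It removes them from $U_r$ and starts a new phase.

Such a phase asks at most $\lceil\lambda\rceil+2b\le20\theta|W|$ questions and removes at least $|W|/4$ literals. The sets $U_r$ initially have total size $2tn$. Thus the total number of questions is at most $160\theta tn=O(\rho tn)$.

For the same reason there are at most $2tn+1$ phases, and the last ends with the reply *yes*. The number of equivalence queries is at most

$$(2tn+1)\lceil2tn/\delta\rceil\le9t^4\,2^{\lambda/2}\le B.$$

Q.E.D.

## 6 Comments

Exchanging the roles of 0 and 1 gives the same theorems for CNF targets and CNF hypotheses.

The closest earlier work is that of Hellerstein, Kletenik, Sellie, and Servedio [8]. They sharpened the adversary of [2,3], as Tarui and Tsukiji [9] had noted was possible. They showed that with no questions, a budget of $2^{\Theta(\sqrt{n\log n})}$ is necessary and sufficient for DNF formulas of polynomial size. Up to the constant in the exponent, that lower bound is the case $q=0$ of Theorem 3(a). Our theorem shows that the transition is abrupt. For $n\le t\le n^{O(1)}$ and $B=2^{c\sqrt{n\log n}}$, the learner still needs $\Theta(t\sqrt{n\log n})$ questions, while a fixed power of this budget makes questions unnecessary.

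The two kinds of counterexample in Section 4.3, positive ones with few zeros and negative ones with many, come from [2]. What we add is the treatment of misses row by row, and the resulting bound on the number of records. Building a hypothesis from randomly sampled consistent formulas is an idea of Bshouty, Cleve, Gavaldà, Kannan, and Tamon [5], applied to DNF hypotheses in [8]. Lemma 8 refines it. The results of [5] also show that some restriction on hypotheses is necessary in our lower bounds. With depth-three hypotheses and unlimited computation, polynomially many equivalence queries suffice by themselves.

Lower bounds obtained from certificate size, such as those in [4], count membership and equivalence queries together. For monotone DNF formulas they cannot force any membership queries once more than $tn+t+1$ equivalence queries are allowed. Bshouty, Goldman, Hancock, and Matar [6] study the opposite exchange, in which membership queries are used to save equivalence queries. Feldman [7] shows that learning general DNF formulas by DNF formulas is computationally hard even with membership queries, unless NP = RP. Our lower bounds need no assumption, and apply to monotone targets.

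For $n\le t\le n^{O(1)}$, Theorem 3(b) shows that the range of $B$ in Theorem 1(a) is optimal up to the constant $c$, since $o(tn)$ questions suffice when $B=n^{\omega(\log n)}$. The questions used there are not membership queries. We do not know whether membership queries achieve the same bound for monotone targets.

## References

[1] D. Angluin. Queries and concept learning. *Machine Learning*, 2:319–342, 1988.

[2] D. Angluin. *Equivalence queries and DNF formulas.* Technical Report, Yale University, YALEU/DCS/RR-659, 1988.

[3] D. Angluin. Negative results for equivalence queries. *Machine Learning*, 5:121–150, 1990.

[4] M. Arias, A. Feigelson, R. Khardon, and R. A. Servedio. Polynomial certificates for propositional classes. *Information and Computation*, 204:816–834, 2006.

[5] N. H. Bshouty, R. Cleve, R. Gavaldà, S. Kannan, and C. Tamon. Oracles and queries that are sufficient for exact learning. *J. Computer and System Sciences*, 52:421–433, 1996.

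[6] N. H. Bshouty, S. A. Goldman, T. R. Hancock, and S. Matar. Asking questions to minimize errors. *J. Computer and System Sciences*, 52:268–286, 1996.

[7] V. Feldman. Hardness of approximate two-level logic minimization and PAC learning with membership queries. *J. Computer and System Sciences*, 75:13–26, 2009.

[8] L. Hellerstein, D. Kletenik, L. Sellie, and R. Servedio. Tight bounds on proper equivalence query learning of DNF. In *Proc. 25th Conference on Learning Theory*, PMLR 23:31.1–31.18, 2012.

[9] J. Tarui and T. Tsukiji. Learning DNF by approximating inclusion-exclusion formulae. In *Proc. 14th IEEE Conference on Computational Complexity*, 1999.
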